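# The iteratively regularized Gauss–Newton method in Banach spaces beyond the tangential cone condition: norm convergence by damping and restarting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the iteratively regularized Gauss–Newton method with a posteriori regularization parameters and the discrepancy principle. Its norm convergence is known in uniformly convex spaces under a tangential cone condition with a small constant. We assume only that some inexact Newton step reduces the distance to the solution by a fixed factor less than one. This covers the cone condition with any constant below one and, locally, range invariance of the derivative. For continuously differentiable operators we add a line search and restarts, and prove local norm convergence, along subsequences if the solution is not unique. The preimage space may be separable and uniformly convex, with a weakly closed operator. It may also be any Banach space in which a sequence of compact operators approximates the identity, such as $C(\overline\Omega)$, under a corresponding closedness condition. An oracle inequality gives rates under an additional stability estimate. We show that neither modification can be omitted from the theorem, and we treat two parameter identification problems.

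## 1 Introduction

Our subject is the stable iterative solution of

$$F(x)=y, \tag{1}$$

where $F:\mathcal D(F)\subseteq X\to Y$ is a nonlinear map between real Banach spaces. The right-hand side is available only through an approximation $y^\delta$ with

$$\|y^\delta-y\|\le\delta,\qquad \delta>0. \tag{2}$$

Since $F$ need not have a continuous inverse, an iteration for (1) must be stabilized and stopped in time. The iteratively regularized Gauss–Newton method (IRGNM) [1, 2] applies Tikhonov regularization to each linearized equation.

Without source conditions, the convergence theory mostly rests on one of two assumptions. The first is the tangential cone condition [10]

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le c_{tc}\|F(\bar x)-F(x)\|. \tag{3}$$

The second is range invariance [5, 14, 16],

$$F'(\bar x)=F'(x)V(\bar x,x),\qquad \|V(\bar x,x)-I\|\ \text{small}, \tag{4}$$

which, unlike (3), is preserved when $F$ is followed by an arbitrary bounded linear observation operator.

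In Banach spaces, Kaltenbacher, Schöpfer and Schuster [21, Theorem 3] proved subsequential norm convergence of the IRGNM with Hanke's parameter rule [9] and the discrepancy principle. They assume that $X$ is uniformly convex and uniformly smooth and that (3) holds with $c_{tc}<1/3$. Rates and more general functionals were studied in [12, 15, 18], and related Newton methods in [13, 23]. Kaltenbacher and Previatti de Souza [20] admit nonreflexive spaces, again with $c_{tc}<1/3$; see also [19]. They obtain convergence in a topology in which the sublevel sets of the penalty are compact, which for a norm penalty is a weak or weak* topology. Norm convergence in $L^\infty$ is known for variational regularization in Banach scales [11].

Under (4), Jin [14] analyzed the IRGNM in Hilbert spaces with a special a posteriori stopping rule. Kaltenbacher [16, 17] treats variational and Newton type methods that exploit range invariance, with a priori parameter choices. We know of no convergence theorem for the IRGNM with the discrepancy principle under (4) without source conditions, or under a condition that contains both (3) and (4).

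In this paper we require that, for every $x$ and every solution $\bar x$ near the initial guess, there is a point $z$ with

$$\|F(x)+F'(x)(z-x)-y\|\le\eta\|F(x)-y\|,\qquad \|z-\bar x\|\le\kappa\|x-\bar x\|, \tag{5}$$

where $\eta<1$ and $\kappa<1$ are arbitrary. The method does not need to know $z$. Condition (3) gives (5) with $\kappa=0$, and (4) gives it with $\eta=0$. For $\eta=\kappa=1$, every operator satisfies (5), with $z=x$.

Our main result, Theorem 2, is local subsequential norm convergence under (5) for continuously differentiable $F$. It applies to weakly closed operators on separable uniformly convex spaces. Under a related closedness condition it also applies to spaces such as $C(\overline\Omega)$. For this we add a line search to the IRGNM and restart it from smoothed reconstructions. Under the hypotheses of [21, Theorem 3] the line search is inactive and no restart is needed, so that theorem is recovered as a special case (Theorem 1).

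Several ingredients are borrowed. The comparison argument for a single step extends the one in [21]. Backtracking for inexact Newton methods goes back to [6] and was combined with the IRGNM in [26]. Confining a damped Newton path to a ball by bounding the Newton directions is an idea of Neuberger [25]. Our restart rule is related to coarsening in adaptive methods [4] and to Lepskii's principle [22].

Section 2 describes the methods and assumptions. Section 3 analyzes the damped iteration, and Section 4 contains the main theorem and the rates. Section 5 treats two elliptic problems, the second of which satisfies neither (3) nor (4).

## 2 Mathematical setup

We write $\mathcal B_\rho(x)$ for the closed ball of radius $\rho$ around $x$. Throughout, $\mathcal D(F)$ is closed and convex and contains the initial guess $x_0$. Convexity is not listed in [21], but the uniqueness of minimizers used there relies on it.

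### 2.1 Iterative methods

Fix constants

$$0<\underline\theta<\overline\theta<1,\qquad 0<\sigma<1-\overline\theta,\qquad \lambda\ge1,\qquad C_{dp}>1 .$$

At an iterate $x_k^\delta$ put $T_k=F'(x_k^\delta)$, $R_k=F(x_k^\delta)-y^\delta$ and

$$\ell_k(z)=\|T_k(z-x_k^\delta)+R_k\|,\qquad \mathcal Z_k=\{z\in\mathcal D(F):\ell_k(z)\le\underline\theta\|R_k\|\}.$$

For $p,r\in(1,\infty)$, the IRGNM step with centre $\xi\in X$ is

$$z_k\in\operatorname*{argmin}_{z\in\mathcal D(F)}\ \ell_k(z)^r+\alpha_k\|z-\xi\|^p, \tag{6}$$

with $\alpha_k>0$ chosen such that

$$\underline\theta\|R_k\|\le\ell_k(z_k)\le\overline\theta\|R_k\|. \tag{7}$$

In [21], $\xi=x_0$ and $x_{k+1}^\delta=z_k$, except that $x_{k+1}^\delta=x_0$ if $\ell_k(x_0)<\overline\theta\|R_k\|$. We use only the following properties of this step (see Lemma 2):

$$z_k\in\mathcal D(F),\qquad \ell_k(z_k)\le\overline\theta\|R_k\|,\qquad \|z_k-\xi\|\le\lambda\operatorname{dist}(\xi,\mathcal Z_k). \tag{8}$$

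Taking $\lambda>1$ permits inexact minimization and removes existence questions in nonreflexive spaces.

**The damped IRGNM $\mathrm{GN}(\xi,\varrho)$** has a centre $\xi$ and a radius $\varrho\ge0$. Choose $x_0^\delta\in\mathcal D(F)$ with $\|x_0^\delta-\xi\|\le\lambda\operatorname{dist}(\xi,\mathcal D(F))$, and abort if $\|x_0^\delta-\xi\|>\varrho$. For $k=0,1,\dots$ proceed as follows.

1. Return $x_k^\delta$ and set $k_*=k$ if
$$\|R_k\|\le C_{dp}\delta. \tag{9}$$
2. Choose $z_k$ satisfying (8). Abort if $\|z_k-\xi\|>\varrho$.
3. Set $x_{k+1}^\delta=x_k^\delta+t_k(z_k-x_k^\delta)$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\|F(x_k^\delta+t(z_k-x_k^\delta))-y^\delta\|\le(1-\sigma t)\|R_k\|. \tag{10}$$

**The restarted IRGNM** uses smoothing operators $Q_m:X\to X$, a radius $\rho>0$ and a number $M$ of restarts. Let $\xi_0=\zeta_0=x_0$, let $v_0$ be the result of $\mathrm{GN}(x_0,\rho)$, and write $d_m=\|v_m-\xi_m\|$. For $m=1,\dots,M$ put

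$$\zeta_m=\xi_{m-1}+Q_m(v_{m-1}-\xi_{m-1}) \tag{11}$$

and run $\mathrm{GN}(\zeta_m,\frac12d_{m-1})$. If this run returns a point $v$, set $(\xi_m,v_m)=(\zeta_m,v)$. If it aborts, set $(\xi_m,v_m)=(\xi_{m-1},v_{m-1})$. The output is $x^\delta=v_M$.

Thus a smoothed reconstruction becomes the new centre if the iteration fits the data within half the previous distance from it. Our results hold for all choices left open in these definitions.

### 2.2 Smoothing operators

We admit two kinds of operators.

**(Qa)** $X$ is separable and uniformly convex. The functionals $f_1,f_2,\ldots\in X^*$ separate the points of $X$, and $Q_mv$ is the element of least norm in $v+N_m$, where $N_m=\bigcap_{i\le m}\ker f_i$.

**(Qb)** $X$ is a Banach space, and the $Q_m$ are compact linear operators with $Q_mv\to v$ for every $v\in X$.

The maps in (Qa) exist in every separable uniformly convex space. They are those of the least error method [8] and reduce to orthogonal projections in Hilbert spaces. Mollifiers and stable finite element projections are examples of (Qb).

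**Lemma 1.** *In both cases, each $Q_m$ maps bounded sets to relatively compact sets, $Q_mv\to v$ for all $v$, and*

$$\|Q_mv\|\le C_Q\|v\| \tag{12}$$

*with a constant $C_Q\ge1$. In case (Qa) one can take $C_Q=1$, and $v_n\rightharpoonup v$ implies $Q_mv_n\to Q_mv$ as $n\to\infty$.*

*Proof.* In case (Qb), (12) is the uniform boundedness principle.

In case (Qa), $\|Q_mv\|\le\|v\|$ by definition. Since $f_i(Q_mv)=f_i(v)$ for $m\ge i$, we have $Q_mv\rightharpoonup v$. Uniform convexity then gives norm convergence.

If $v_n\rightharpoonup v$, the classes of $v_n$ converge in the finite-dimensional space $X/N_m$, so $\|Q_mv_n\|\to\|Q_mv\|$. Every weak cluster point of $(Q_mv_n)_n$ lies in $v+N_m$ and has norm at most $\|Q_mv\|$, so it equals $Q_mv$. Uniform convexity gives $Q_mv_n\to Q_mv$. The compactness assertion follows by reflexivity. □

### 2.3 Assumptions on the forward operator

Let $0<\rho<\infty$ and

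$$\mathcal B=\mathcal D(F)\cap\mathcal B_\rho(x_0),\qquad \mathcal S=\{x\in\mathcal B:F(x)=y\}\ne\emptyset .$$

Let $F'(x):X\to Y$ be bounded and linear for $x\in\mathcal B$. We assume the following.

**(A1)** There are $\eta,\kappa\in[0,1)$ such that, for all $x\in\mathcal B$ and $\bar x\in\mathcal S$, some $z\in\mathcal D(F)$ satisfies (5).

**(A2)** One of the following holds:

- (i) $F'$ is the Fréchet derivative of $F$ and is continuous on $\mathcal B$.
- (ii) $F'$ is any linearization satisfying (3) on $\mathcal B$, with $\overline\theta+2c_{tc}<1$ and $\sigma\le(1-\overline\theta-2c_{tc})/(1-c_{tc})$.

**(A3)** $\eta+(1+\eta)/C_{dp}\le\underline\theta$ and $\lambda\kappa<1$. Moreover, $\lambda>1$ unless $X$ is reflexive.

Condition (A3) can be met for all $\eta,\kappa<1$ by a choice of the parameters. We put

$$\Lambda=\frac{\lambda(1+\kappa)}{1-\lambda\kappa}\ \ge\lambda .$$

Condition (3) implies

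$$(1-c_{tc})\|F(\bar x)-F(x)\|\le\|F'(x)(\bar x-x)\|\le(1+c_{tc})\|F(\bar x)-F(x)\|, \tag{13}$$

so $F$ is continuous on $\mathcal B$ in both cases of (A2).

For convergence we need one of two closedness conditions. The first is weak closedness at $y$:

$$x_n\in\mathcal B,\quad x_n\rightharpoonup x,\quad F(x_n)\to y\quad\Longrightarrow\quad F(x)=y. \tag{14}$$

The second goes with (Qb) and involves a constant $\varepsilon\ge0$. It requires that every sequence in $\mathcal B$ with $F(x_n)\to y$ have a subsequence for which, with some $\bar x\in\mathcal S$,

$$\limsup_n\|Q_m(x_n-\bar x)\|\le\varepsilon\limsup_n\|x_n-\bar x\|\qquad\text{for every } m. \tag{15}$$

In a reflexive space, (14) implies (15) with $\varepsilon=0$. In nonreflexive spaces some such hypothesis is to be expected, since even injective linear operators on $C[0,1]$ can have nonregularizable inverses [24].

**Proposition 1.**

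*(i) If (3) holds on $\mathcal B$ with $c_{tc}<1$, then (A1) holds with $\eta=c_{tc}$ and $\kappa=0$.*

*(ii) Let $F=G\circ H$ with continuously differentiable $G$ and $H$, and let $\mathcal B_{3\rho}(x_0)\subseteq\mathcal D(F)$. Suppose that $H$ satisfies (4) on $\mathcal B$ with continuous $V$ and $\|V-I\|\le\kappa<1$, and that $G$ satisfies (3) on $H(\mathcal B)$ with constant $\eta<1$. Then (A1) holds with these constants.*

*Proof.* For (i) take $z=\bar x$. For (ii) take

$$z=x+\int_0^1V(x+s(\bar x-x),x)(\bar x-x)\,ds .$$

Then $\|z-\bar x\|\le\kappa\|x-\bar x\|\le2\rho$, so $z\in\mathcal D(F)$. Moreover, $H'(x)(z-x)=H(\bar x)-H(x)$. The first inequality of (5) is therefore (3) for $G$ at the points $H(x)$ and $H(\bar x)$. □

The choice $G=I$ gives pure range invariance, with $\eta=0$.

## 3 Convergence of the damped IRGNM

We first relate (8) to the Tikhonov step.

**Lemma 2.**

*(i) Every point satisfying (6) and (7) satisfies (8). So does $z_k=x_0^\delta$ if $\ell_k(x_0^\delta)\le\overline\theta\|R_k\|$.*

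*(ii) Let $X$ be uniformly convex and $\lambda=1$. Suppose that $\ell_k(x_0^\delta)\ge\overline\theta\|R_k\|$ and that $\ell_k(z)<\underline\theta\|R_k\|$ for some $z\in\mathcal D(F)$. Then (6) and (7) hold for some $\alpha_k>0$.*

*Proof.* (i) For $z\in\mathcal Z_k$ we have $\ell_k(z)\le\ell_k(z_k)$, so minimality in (6) gives $\|z_k-\xi\|\le\|z-\xi\|$. The second assertion follows from $\mathcal Z_k\subseteq\mathcal D(F)$.

(ii) The minimizer $z(\alpha)$ in (6) exists and is unique, and $\alpha\mapsto\ell_k(z(\alpha))$ is continuous on $(0,\infty)$ by [21, Lemma 1]. Comparison with $z$ gives $\ell_k(z(\alpha))<\underline\theta\|R_k\|$ for small $\alpha$. Comparison with $x_0^\delta$ gives $\|z(\alpha)-\xi\|\to\operatorname{dist}(\xi,\mathcal D(F))$ as $\alpha\to\infty$. Hence $z(\alpha)\to x_0^\delta$ by uniform convexity, and the intermediate value theorem applies. □

The next result shows that the distance travelled from any centre is controlled by the error of that centre.

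**Proposition 2.** *Assume (A1)–(A3) and $\mathcal D(F)\cap\mathcal B_\varrho(\xi)\subseteq\mathcal B$. Then $\mathrm{GN}(\xi,\varrho)$ is well defined, evaluates $F$ and $F'$ only in $\mathcal B$, and ends after finitely many steps. If it returns $v$, then*

$$\|v-\xi\|\le\min\{\varrho,\ \Lambda\operatorname{dist}(\xi,\mathcal S)\}. \tag{16}$$

*If it aborts, then*

$$\varrho<\Lambda\operatorname{dist}(\xi,\mathcal S). \tag{17}$$

*In case (A2)(ii), all step sizes equal one.*

*Proof.* By (A3), every nonempty closed convex set contains a point whose distance from $\xi$ is at most $\lambda$ times the infimum. So $x_0^\delta$ exists, and $\|x_0^\delta-\xi\|\le\Lambda\operatorname{dist}(\xi,\mathcal S)$.

Suppose that $x_k^\delta\in\mathcal D(F)$ satisfies the bound (16) and violates (9). Then $x_k^\delta\in\mathcal B$. For $\bar x\in\mathcal S$, choose $z$ according to (A1). By (2) and (A3),

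$$\ell_k(z)\le\eta\|F(x_k^\delta)-y\|+\delta\le\eta\|R_k\|+(1+\eta)\delta<\underline\theta\|R_k\|. \tag{18}$$

Thus the closed convex set $\mathcal Z_k$ contains $z$, and a point $z_k$ with (8) exists. Every such point satisfies

$$
\begin{aligned}
\|z_k-\xi\|&\le\lambda\big(\|\bar x-\xi\|+\kappa\|x_k^\delta-\bar x\|\big)\\
&\le\lambda(1+\kappa+\kappa\Lambda)\|\bar x-\xi\|=\Lambda\|\bar x-\xi\|.
\end{aligned}
$$

Since $\bar x$ was arbitrary, an abort implies (17). If there is no abort, the whole segment from $x_k^\delta$ to $z_k$ lies in $\mathcal D(F)$ and satisfies (16). It remains to show that the line search and the run terminate.

In case (A2)(ii), conditions (3) and (8) give

$$\|F(z_k)-y^\delta\|\le\overline\theta\|R_k\|+c_{tc}\big(\|F(z_k)-y^\delta\|+\|R_k\|\big).$$

Hence

$$\|F(z_k)-y^\delta\|\le\frac{\overline\theta+c_{tc}}{1-c_{tc}}\|R_k\|\le(1-\sigma)\|R_k\|.$$

So $t_k=1$, and the residuals decay geometrically.

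In case (A2)(i), let $h_k=z_k-x_k^\delta$, so that $\|h_k\|\le2\rho$. For $t\in(0,1]$, convexity of the norm and the mean value inequality give

$$\|F(x_k^\delta+th_k)-y^\delta\|\le\big(1-(1-\overline\theta)t\big)\|R_k\|+2\rho t\sup_{0\le s\le t}\|F'(x_k^\delta+sh_k)-T_k\|.$$

Therefore (10) holds whenever

$$2\rho\sup_{0\le s\le t}\|F'(x_k^\delta+sh_k)-T_k\|\le(1-\overline\theta-\sigma)\|R_k\|. \tag{19}$$

This is true for small $t$, so $t_k$ exists.

Suppose that the run does not end. Then $C_{dp}\delta<\|R_k\|\le\|R_0\|\exp(-\sigma\sum_{j<k}t_j)$ for all $k$, so $\sum_kt_k<\infty$. Hence $t_k\to0$, and $x_k^\delta$ converges in norm to a point of $\mathcal B$. By continuity of $F'$ at that point, the left side of (19) with $t=2t_k$ tends to zero. The right side stays bounded away from zero. Thus the step size $2t_k\le1$ is acceptable for large $k$, which contradicts the choice of $t_k$. □

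**Remark 1.** In case (A2)(ii) a run takes $O(1+|\log\delta|)$ steps. In case (A2)(i) with Lipschitz continuous $F'$, (19) gives $t_k\ge\min\{1,c\|R_k\|\}$ with a constant $c>0$. Then $\|R_{k+1}\|^{-1}-\|R_k\|^{-1}\ge\sigma t_k/\|R_k\|$ is bounded away from zero, and a run takes $O(1/\delta)$ steps.

**Remark 2.** Apart from the endpoint $\kappa=1$, condition (5) is necessary for the invariance of balls just used. Take exact data, and fix $\bar x\in\mathcal S$ and $\Lambda>0$. Suppose that for all $\xi\in\mathcal B$, every $x\in\mathcal B$ in the ball of radius $\Lambda\|\bar x-\xi\|$ around $\xi$ admits a point $z$ in the same ball that satisfies the first inequality of (5). Given $x$, choose $\xi=\bar x+(x-\bar x)/(1+\Lambda)$. Then $x$ lies in that ball, and $\|z-\bar x\|\le(1+\Lambda)\|\xi-\bar x\|=\|x-\bar x\|$.

**Theorem 1.** *Assume (A1)–(A3) and $\Lambda\operatorname{dist}(x_0,\mathcal S)\le\rho$. Then $\mathrm{GN}(x_0,\rho)$ returns a point $v^\delta$. Let $\delta_n\to0$.*

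*(i) If $X$ is reflexive and (14) holds, then $(v^{\delta_n})$ has a weakly convergent subsequence, and every such subsequence has its limit in $\mathcal S$.*

*(ii) If in addition $X$ is uniformly convex, $\kappa=0$ and $\lambda=1$, these subsequences converge in norm. Their limits minimize $\|x-x_0\|$ over $\mathcal S$.*

*(iii) If (3) holds on $\mathcal B$ with $c_{tc}<1$, then (14) holds automatically. In the situation of (ii), the whole sequence then converges to the unique $x_0$-minimum-norm solution.*

*Proof.* By (17) the run does not abort. Part (i) follows from (9), (14) and the weak closedness of $\mathcal B$.

In (ii) we have $\Lambda=1$. Along a subsequence with weak limit $\bar x$, (16) gives

$$\limsup_n\|v^{\delta_n}-x_0\|\le\operatorname{dist}(x_0,\mathcal S)\le\|\bar x-x_0\|.$$

Uniform convexity yields norm convergence, and both inequalities are equalities.

For (iii), fix $x^\dagger\in\mathcal S$. By (13), $\mathcal S=\mathcal B\cap(x^\dagger+\ker F'(x^\dagger))$, and $F(x_n)\to y$ implies $F'(x^\dagger)(x_n-x^\dagger)\to0$. This proves (14). Since $\mathcal S$ is closed and convex, its point nearest to $x_0$ is unique. □

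The hypotheses of [21, Theorem 3] give (A1), (A2)(ii) and (A3) with $\eta=c_{tc}$, $\kappa=0$, $\lambda=1$ and small $\sigma$. By Lemma 2, (18) and Proposition 2, the iterates of [21] are then iterates of $\mathrm{GN}(x_0,\rho)$. So Theorem 1 contains that result.

Once $\kappa>0$, the line search cannot be omitted.

**Proposition 3.** *For all $0<\underline\theta<\overline\theta<1$ and $\kappa\in(0,1)$ there is a smooth $F:\mathbb R^2\to\mathbb R^2$ that satisfies (5) globally with $\eta=0$ and has the following property. For all small $\delta$, the undamped IRGNM of [21] with $p=r=2$ and $y^\delta=y$ never stops, whichever $\alpha_k$ are chosen in (7).*

*Proof.* Choose $b>0$ and a smooth function $\psi$ such that

- $|\psi'|\le\kappa/2$,
- $\psi=0$ outside $(\frac12(1-\overline\theta),1)$,
- $\psi=b$ on $[1-\overline\theta,1-\underline\theta]$.

For small $\epsilon>0$ let

$$F(s,t)=(s+\psi(t),\,\epsilon t),\qquad x_0=(0,0),\qquad x^\dagger=(0,1),\qquad y=(0,\epsilon).$$

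At $x=(s,t)$, the point $z=(-\psi(t)-\psi'(t)(1-t),\,1)$ solves the linearized equation exactly, and $\|z-x^\dagger\|\le\kappa|1-t|$. This proves (5).

The first step gives $x_1^\delta=(0,1-\theta)$ with $\theta\in[\underline\theta,\overline\theta]$. Hence $R_1=(b,-\epsilon\theta)$ and $\ell_1(s,t)=\|(s+b,\epsilon(t-1))\|$. Since $\ell_1(x_0)\ge\|R_1\|$, the second step is

$$x_2^\delta=\Big(-\frac b{1+\alpha_1},\ \frac{\epsilon^2}{\epsilon^2+\alpha_1}\Big),$$

where (7) implies

$$\underline\theta b-\epsilon\le\frac{\alpha_1b}{1+\alpha_1}\le\overline\theta(b+\epsilon).$$

For small $\epsilon$ this gives $\alpha_1\ge\underline\theta/2$ and $b/(1+\alpha_1)\ge(1-\overline\theta)b/2$. In particular, $\psi$ vanishes near the second coordinate of $x_2^\delta$. Therefore

$$\ell_2(x_0)=\epsilon<\overline\theta(1-\overline\theta)b/2\le\overline\theta\|R_2\|,$$

and $x_3^\delta=x_0$. The argument now repeats. All residual norms are at least $\epsilon$, so (9) is never met if $C_{dp}\delta<\epsilon$. □

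## 4 Convergence of the restarted IRGNM

Put

$$C_*=1+8C_Q\Lambda .$$

We first show that the output is, up to this factor, as accurate as the best trial centre. This includes the centres that were rejected.

**Proposition 4.** *Assume (A1)–(A3), (12) and*

$$2C_Q\Lambda\operatorname{dist}(x_0,\mathcal S)\le\rho. \tag{20}$$

*Then the restarted IRGNM is well defined and evaluates $F$ and $F'$ only in $\mathcal B$. Every $v_m$ lies in $\mathcal B$ and satisfies $\|F(v_m)-y^\delta\|\le C_{dp}\delta$. For $0\le m\le l\le M$ and all $\bar x\in\mathcal S$,*

$$\|v_l-\xi_m\|\le2C_Qd_m, \tag{21}$$

$$\|v_l-\bar x\|\le C_*\|\zeta_m-\bar x\|. \tag{22}$$

*Proof.* Let $K_m=\mathcal B_{2C_Qd_m}(\xi_m)$. By Proposition 2 and (20), $v_0$ exists, $d_0\le\Lambda\operatorname{dist}(x_0,\mathcal S)$, and $K_0\subseteq\mathcal B_\rho(x_0)$.

Suppose that $K_{m-1}\subseteq\mathcal B_\rho(x_0)$. By (11) and (12), $\|\zeta_m-\xi_{m-1}\|\le C_Qd_{m-1}$. Hence

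$$\mathcal B_{d_{m-1}/2}(\zeta_m)\subseteq\mathcal B_{C_Qd_{m-1}}(\zeta_m)\subseteq K_{m-1},$$

and Proposition 2 applies to the $m$-th restart.

- If it returns a point, then $\xi_m=\zeta_m$ and, by (16), $d_m\le\min\{\frac12d_{m-1},\Lambda\operatorname{dist}(\zeta_m,\mathcal S)\}$.
- If it aborts, then $K_m=K_{m-1}$ and, by (17), $d_m=d_{m-1}<2\Lambda\operatorname{dist}(\zeta_m,\mathcal S)$.

In both cases $K_m\subseteq K_{m-1}$, and

$$\zeta_m\in K_m,\qquad d_m\le2\Lambda\operatorname{dist}(\zeta_m,\mathcal S).$$

These two relations also hold for $m=0$. For $l\ge m$ we have $v_l\in K_l\subseteq K_m$, which is (21). Finally,

$$\|v_l-\zeta_m\|\le4C_Qd_m\le8C_Q\Lambda\|\zeta_m-\bar x\|,$$

which gives (22). □

The main result follows.

**Theorem 2.** *Assume (A1)–(A3) and (20). Assume further that either*

*(a) the $Q_m$ are as in (Qa) and $F$ satisfies (14), or*

*(b) the $Q_m$ are as in (Qb) and $F$ satisfies (15) with $\varepsilon C_*<1$.*

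*Let the number of restarts satisfy $M(\delta)\to\infty$ as $\delta\to0$, at any rate. Then, for every sequence $\delta_n\to0$ and all data satisfying (2), the outputs $x^{\delta_n}$ have a subsequence that converges in norm to an element of $\mathcal S$. In particular, $\operatorname{dist}(x^\delta,\mathcal S)\to0$, and $x^\delta\to x^\dagger$ in norm if $\mathcal S=\{x^\dagger\}$.*

*Proof.* A superscript $n$ marks the quantities belonging to $\delta_n$. For fixed $m$ they are defined for all large $n$. Since $d_l^n\le d_0^n\le\rho$ and $Q_l0=0$, we have

$$\xi_m^n\in x_0+Q_1(\mathcal B_\rho(0))+\dots+Q_m(\mathcal B_\rho(0)).$$

This set is relatively compact by Lemma 1. By a diagonal argument we pass to a subsequence such that, for every $m$,

- $\xi_m^n$ converges in norm as $n\to\infty$, and
- the $m$-th restart either returns a point for all large $n$ or aborts for all large $n$.

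Call $m$ *accepted* or *rejected* accordingly.

*Case 1: infinitely many indices are accepted.* Given $j$, choose $m$ such that at least $j$ of the indices $1,\dots,m$ are accepted. For large $n$ we then have $d_m^n\le2^{-j}\rho$. By (21),

$$\|x^{\delta_n}-\xi_m^n\|\le2^{1-j}C_Q\rho.$$

Since $(\xi_m^n)_n$ converges and $j$ is arbitrary, $(x^{\delta_n})$ is a Cauchy sequence. Its limit lies in $\mathcal S$, because $F$ is continuous on the closed set $\mathcal B$ and $\|F(x^{\delta_n})-y\|\le(1+C_{dp})\delta_n$.

*Case 2: all indices larger than some $m_0$ are rejected.* Write $\xi^n=\xi_{m_0}^n$, $v^n=v_{m_0}^n$ and $\xi=\lim_n\xi^n$. For fixed $m>m_0$ and all large $n$,

$$v_m^n=v^n,\qquad \zeta_m^n=\xi^n+Q_m(v^n-\xi^n). \tag{23}$$

Moreover, $v^n\in\mathcal B$ and $F(v^n)\to y$. We pass to a further subsequence and choose $\bar x\in\mathcal S$ such that $v^n\rightharpoonup\bar x$ in case (a), and such that (15) holds for $(v^n)$ in case (b).

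Let $E_m=\limsup_n\|\zeta_m^n-\bar x\|$, which is finite. By (22) and (23), for every $m>m_0$,

$$\limsup_n\|x^{\delta_n}-\bar x\|\le C_*E_m,\qquad \limsup_n\|v^n-\bar x\|\le C_*E_m. \tag{24}$$

It suffices to show that $E_m\to0$.

In case (a), $v^n-\xi^n\rightharpoonup\bar x-\xi$. Lemma 1 and (23) give

$$E_m=\|Q_m(\bar x-\xi)-(\bar x-\xi)\|\to0.$$

In case (b), linearity and (23) give

$$\zeta_m^n-\bar x=(I-Q_m)(\xi^n-\bar x)+Q_m(v^n-\bar x).$$

By (15) and the second inequality in (24),

$$E_m\le\|(I-Q_m)(\xi-\bar x)\|+\varepsilon C_*E_m .$$

Since $\varepsilon C_*<1$, again $E_m\to0$.

The last assertions of the theorem follow by a subsequence argument. □

**Remark 3.** The restarts cannot be omitted from Theorem 2, even for linear problems. Let $X$ be the space of null sequences with the maximum norm and unit vectors $e_0,e_1,\dots$. Let $Y=\ell^2$, $Fe_i=2^{-i}e_i$, $x_0=0$ and $x^\dagger=e_0$. Theorem 2(b) applies with the coordinate projections, $\eta=\kappa=\varepsilon=0$ and $\rho=2\Lambda$.

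Now take $\delta=2^{-n-1}$ and $y^\delta=F(e_0+\frac12e_n)$, and use the exact steps (6), (7) with $p=r=2$ and no restarts. Among all $z$ with $\|z\|\le s\le1$, the misfit is uniquely minimized by $se_0+\min\{s,\frac12\}e_n$. So the minimizers in (6) are these vectors, and $s$ ranges over $(0,1)$ as $\alpha_k$ varies. The stopping rule (9) forces $s\ge1-C_{dp}\delta$. Hence the error is at least $\frac12$ for all large $n$.

Inequality (22) also gives rates. Neither the smoothness of $x^\dagger$ nor the constants $b_m$ below enter the restart rule.

**Theorem 3.** *Assume (A1)–(A3), (Qb) and (20), and let $Q_mQ_l=Q_l$ for $l\le m$. Suppose that $x^\dagger\in\mathcal S$ satisfies*

$$\|Q_m(x-x^\dagger)\|\le b_m\|F(x)-y\|+\varepsilon\|x-x^\dagger\|\qquad(x\in\mathcal B,\ m\ge1), \tag{25}$$

*where $(b_m)$ is nondecreasing and $\gamma:=\varepsilon C_*<1$. Put $\omega_0=\|x^\dagger-x_0\|$ and $\omega_m=\|(I-Q_m)(x^\dagger-x_0)\|$ for $m\ge1$. Then*

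$$\|x^\delta-x^\dagger\|\le C_*\min_{1\le m\le M}\Big(\sum_{l=0}^m\gamma^{m-l}\omega_l+\frac{1+C_{dp}}{1-\gamma}\,b_m\delta\Big). \tag{26}$$

*In particular, let $s,\nu>0$, $\omega_m=O(2^{-sm})$, $b_m=O(2^{\nu m})$, $\gamma<2^{-s}$ and $M(\delta)\ge\nu^{-1}\log_2(1/\delta)$. Then*

$$\|x^\delta-x^\dagger\|=O(\delta^{s/(s+\nu)}).$$

*Proof.* The vector $\xi_{m-1}-x_0$ is a sum of elements of the ranges of $Q_1,\dots,Q_{m-1}$, so it is fixed by $Q_m$. Thus $\zeta_m=x_0+Q_m(v_{m-1}-x_0)$, that is,

$$\zeta_m-x^\dagger=Q_m(v_{m-1}-x^\dagger)-(I-Q_m)(x^\dagger-x_0).$$

By (25), (9) and (22),

$$\|\zeta_m-x^\dagger\|\le\omega_m+(1+C_{dp})b_m\delta+\gamma\|\zeta_{m-1}-x^\dagger\|.$$

Iterating this inequality and applying (22) with $l=M$ gives (26). Under the additional assumptions, the sum in (26) is $O(2^{-sm})$. Choose $m=\lceil(s+\nu)^{-1}\log_2(1/\delta)\rceil$. □

## 5 Examples

We revisit the two model problems of [21], now with indirect observations and with the maximum norm. In both examples we fix $\eta,\kappa\in(0,1)$ and parameters satisfying (A3), and we let $M(\delta)\to\infty$.

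The first problem is to identify $c$ in

$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega.$$

Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $f\in L^P(\Omega)$, and $\max\{1,d/2\}<P<\infty$. Then $W=W^{2,P}(\Omega)$ embeds compactly into $C(\overline\Omega)$. Let $X=L^P(\Omega)$ or $X=C(\overline\Omega)$. Let the initial guess $c_0\in X$ be bounded and nonnegative, and assume that its state $u(c_0)$ is positive on $\overline\Omega$.

The operator $L(c)=-\Delta+c:W\cap W_0^{1,P}(\Omega)\to L^P(\Omega)$ is an isomorphism for $c=c_0$ [7, Theorem 9.15]. By a Neumann series, there is a closed $L^P$-ball $U$ around $c_0$ on which the map

$$c\mapsto u(c)=1+L(c)^{-1}(f-c)\in W$$

is smooth and Lipschitz continuous, with $u(c)\ge\underline u>0$. Let $\mathcal D(F)\subseteq U$ be a closed ball of $X$ around $c_0$, and put

$$F(c)=G(\mathcal Cu(c)). \tag{27}$$

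Here $\mathcal C:W\to Y$ is any bounded linear operator, for example a restriction to a subdomain, a boundary flux or a blurring. The detector response $G:Y\to Y$ is continuously differentiable, and $G'(w_0)$ is invertible at $w_0=\mathcal Cu(c_0)$. On a small ball around $w_0$, therefore,

$$\|w-\bar w\|\le C\|G(w)-G(\bar w)\|, \tag{28}$$

and $G$ satisfies (3) with constant $\eta$.

To verify (A1) we use the known range invariance of the state map [16]. We have

$$u(\bar c)-u(c)=-L(c)^{-1}[(\bar c-c)u(\bar c)],\qquad u'(c)h=-L(c)^{-1}[h\,u(c)]. \tag{29}$$

The point $z=c+(\bar c-c)u(\bar c)/u(c)$ thus satisfies $u'(c)(z-c)=u(\bar c)-u(c)$ and

$$\|z-\bar c\|_X\le\underline u^{-1}\|u(\bar c)-u(c)\|_\infty\|\bar c-c\|_X\le C\rho\|\bar c-c\|_X .$$

So (A1) and (A2)(i) hold for small $\rho$.

To verify closedness, let $c^\dagger\in\mathcal S$, $c_n\in\mathcal B$, $F(c_n)\to y$ and $c_n\rightharpoonup c$ in $L^P$. Then $c\in U$, and $(u(c_n))$ is relatively compact in $C(\overline\Omega)$. Hence $(c_n-c)u(c_n)\rightharpoonup0$ in $L^P$, and (29) gives $u(c_n)\rightharpoonup u(c)$ in $W$. By (28), $\mathcal Cu(c)=\mathcal Cu(c^\dagger)$. For $X=L^P(\Omega)$ this is (14).

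For $X=C(\overline\Omega)$ suppose that $\mathcal C$ is injective. Then $u(c)=u(c^\dagger)$, so $c=c^\dagger$. Take the mollifiers

$$Q_mv(s)=\frac{\int_\Omega(1-m|s-s'|)_+\,v(s')\,ds'}{\int_\Omega(1-m|s-s'|)_+\,ds'}.$$

They satisfy (Qb) with $C_Q=1$ and are compact from $L^P(\Omega)$ to $C(\overline\Omega)$. Hence (15) holds with $\varepsilon=0$.

**Corollary 1.** *Let $F$ be given by (27), let $\rho$ be small, and let $y=F(c^\dagger)$ with $\|c^\dagger-c_0\|_X\le\rho/(2\Lambda)$.*

*(i) For $X=L^P(\Omega)$, operators (Qa) and arbitrary $\mathcal C$, the restarted IRGNM converges subsequentially in $L^P(\Omega)$ to solutions.*

*(ii) For $X=C(\overline\Omega)$, the above mollifiers and injective $\mathcal C$, it converges uniformly to $c^\dagger$.*

The second problem is to identify $a$ in

$$(au')'=0\ \text{ in }(0,1),\qquad u(0)=0,\qquad a(1)u'(1)=1,$$

so that $u(a)(t)=\int_0^t a(\tau)^{-1}\,d\tau$. Let $X=Y=C[0,1]$, let $a_0\in X$ be positive, and put

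$$F(a)=g\circ u(a),\qquad \mathcal D(F)=\{a\in X:a\ge\underline a\},\qquad \underline a=\tfrac12\min a_0. \tag{30}$$

We assume that $g'\ge\underline g>0$ and that $g'$ is Lipschitz continuous with constant $L$. Then $F$ is injective and continuously differentiable.

For $a,a^\dagger\in\mathcal B$ with $y=F(a^\dagger)$, let $z=a^\dagger-(a-a^\dagger)^2/a^\dagger$. One checks that $u'(a)(z-a)=u(a^\dagger)-u(a)$. Therefore

$$\|z-a^\dagger\|\le\frac{2\rho}{\underline a}\|a-a^\dagger\|,\qquad \|F(a)+F'(a)(z-a)-y\|\le\frac{L\rho}{\underline g\,\underline a^2}\|F(a)-y\|.$$

So (A1) holds for small $\rho$.

Let $Q_m$ be the $L^2$ projection onto the continuous piecewise linear functions on the uniform mesh of width $h_m=2^{-m-m_0}$. Denote the nodes by $\tau_i$ and the hat functions by $\varphi_i$. After division by $\int\varphi_i$, each normal equation has diagonal entry $\frac23$ and off-diagonal entries summing to $\frac13$. This gives the classical bound [3]

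$$\|Q_mv\|\le3\max_i\frac{|\int\varphi_iv|}{\int\varphi_i}\le3\|v\|. \tag{31}$$

Comparison with the nodal interpolant shows that (Qb) holds, and that $\|v-Q_mv\|=O(2^{-sm})$ for $v\in C^s[0,1]$ with $0<s\le2$.

To prove (25), fix $0<\varepsilon<1/(4C_*)$. For $v=a-a^\dagger$ and $w=u(a)-u(a^\dagger)$ we have $w'=-v/(aa^\dagger)$, and hence

$$v=-a_0(\tau_i)^2w'+\Big(1-\frac{a_0(\tau_i)^2}{aa^\dagger}\Big)v .$$

If $\rho$ is small and $m_0$ is large, the bracket has modulus at most $\varepsilon/3$ on the support of $\varphi_i$. Integration by parts gives $|\int\varphi_iw'|\le2\|w\|$, and $\int\varphi_i\ge h_m/2$. By (31),

$$\|Q_m(a-a^\dagger)\|\le\frac{12\|a_0\|^2}{\underline g\,h_m}\|F(a)-y\|+\varepsilon\|a-a^\dagger\|.$$

This is (25) with $\nu=1$, and it implies (15).

**Corollary 2.** *Let $F$ be given by (30), with $\rho$ small and $m_0$ large. Let $y=F(a^\dagger)$ with $\|a^\dagger-a_0\|\le\rho/(6\Lambda)$. Then the restarted IRGNM converges uniformly to $a^\dagger$. If $a^\dagger-a_0\in C^s[0,1]$ with $0<s\le2$ and $M(\delta)\ge\log_2(1/\delta)$, the uniform error is $O(\delta^{s/(s+1)})$.*

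This order is optimal on balls in $C^s$ around $a_0\equiv1$. Indeed, for small $\epsilon$ the coefficients $(1+\epsilon n^{-s}\sin2\pi nt)^{-1}$ stay in such a ball. They differ from $1$ by the order $n^{-s}$, while their data differ from $F(1)$ by $O(n^{-s-1})$.

Both constants in (5) are needed in this example.

*The cone condition fails for every constant.* Define $a_n$ by $1/a_n=1/a^\dagger+\epsilon\sin2\pi nt$, with $\epsilon>0$ so small that $a_n\in\mathcal B$. Then $F(a_n)\to y$, whereas

$$[u'(a_n)(a^\dagger-a_n)](1)\to-\frac{\epsilon^2}2\int_0^1a^\dagger\,dt\neq0 .$$

So (5) cannot hold with $\kappa=0$, for any $\eta$.

*Range invariance can fail at the same time.* Let $g(\tau)=\tau+(\tau-\frac12)_+^2$ and $a^\dagger=a_0\equiv1$, and let $a\ne1$ be a constant close to $1$. Every element of the range of $F'(a)$ is the product of $g'(t/a)$ and a $C^1$ function. The function $y-F(a)=g(t)-g(t/a)$ is of class $C^1$ and is nonzero at $t=a/2$, where $g'(t/a)$ has a kink. It is therefore not in that range. So (5) cannot hold with $\eta=0$, for any $\kappa$.

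## Conclusions

Condition (5), with arbitrary constants below one, gives a common convergence theory for the tangential cone condition and range invariance. For continuously differentiable operators satisfying a closedness condition, the damped and restarted IRGNM with the discrepancy principle converges locally in norm, along subsequences if the solution is not unique. The theory covers nonreflexive spaces such as $C(\overline\Omega)$, and it gives rates under the stability estimate (25).

The price is $M(\delta)$ additional runs, where $M(\delta)$ may grow arbitrarily slowly if no rate is required. Outside the small-cone-constant case, we have bounded the length of a run only by $O(1/\delta)$, and only for Lipschitz continuous derivatives. We have not determined whether this bound can be improved, nor whether restarts are needed when $X$ is uniformly convex and the subproblems are solved exactly.

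## References

[1] A.B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys. 32 (1992), 1353–1359.

[2] B. Blaschke, A. Neubauer, O. Scherzer, *On convergence rates for the iteratively regularized Gauss–Newton method*, IMA J. Numer. Anal. 17 (1997), 421–436.

[3] Z. Ciesielski, *Properties of the orthonormal Franklin system*, Studia Math. 23 (1963), 141–157.

[4] A. Cohen, W. Dahmen, R. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp. 70 (2001), 27–75.

[5] P. Deuflhard, H.W. Engl, O. Scherzer, *A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions*, Inverse Problems 14 (1998), 1081–1106.

[6] S.C. Eisenstat, H.F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim. 4 (1994), 393–422.

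[7] D. Gilbarg, N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[8] U. Hämarik, B. Kaltenbacher, U. Kangro, E. Resmerita, *Regularization by discretization in Banach spaces*, Inverse Problems 32 (2016), 035004.

[9] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems 13 (1997), 79–95.

[10] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.

[11] B. Hofmann, C. Klinkhammer, R. Plato, *New results for variational regularization with oversmoothing penalty term in Banach spaces*, arXiv:2305.00232.

[12] T. Hohage, F. Werner, *Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data*, Numer. Math. 123 (2013), 745–779.

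[13] A. Ishida, S. Nagayasu, *Convergence of Levenberg–Marquardt method in Banach spaces*, arXiv:2610.39131.

[14] Q. Jin, *On the iteratively regularized Gauss–Newton method for solving nonlinear ill-posed problems*, Math. Comp. 69 (2000), 1603–1623.

[15] Q. Jin, M. Zhong, *On the iteratively regularized Gauss–Newton method in Banach spaces with applications to parameter identification problems*, Numer. Math. 124 (2013), 647–683.

[16] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[17] B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.

[18] B. Kaltenbacher, B. Hofmann, *Convergence rates for the iteratively regularized Gauss–Newton method in Banach spaces*, Inverse Problems 26 (2010), 035007.

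[19] B. Kaltenbacher, A. Klassen, M.L. Previatti de Souza, *The Ivanov regularized Gauss–Newton method in Banach space with an a posteriori choice of the regularization radius*, arXiv:1910.01811.

[20] B. Kaltenbacher, M.L. Previatti de Souza, *Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space*, Numer. Math. 140 (2018), 449–478.

[21] B. Kaltenbacher, F. Schöpfer, T. Schuster, *Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems*, Inverse Problems 25 (2009), 065003. Statement numbers refer to Preprint 2008/005, Universität Stuttgart.

[22] O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990), 454–466.

[23] F. Margotti, M. Pauleti, A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC Preprint 2023/12, Karlsruhe Institute of Technology.

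[24] L.D. Menikhes, *On the regularizability of mappings inverse to integral operators*, Dokl. Akad. Nauk SSSR 241 (1978), 282–285.

[25] J.W. Neuberger, *The continuous Newton's method, inverse functions, and Nash–Moser*, Amer. Math. Monthly 114 (2007), 432–437.

[26] A. Smirnova, R.A. Renaut, T. Khan, *Convergence and application of a modified iteratively regularized Gauss–Newton algorithm*, Inverse Problems 23 (2007), 1547–1563.
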